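# Programming dynamics with tonic inputs in fixed Gaussian low-rank recurrent networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A circuit can change its computation without changing its synapses, by receiving a different tonic input. We determine the capacity of this mechanism in tanh networks of fixed rank $R$. The connectivity is drawn once from a single uncorrelated Gaussian population, its spectral norm tends to a constant $g$, and the input may be chosen neuron by neuron. We prove that there is a finite critical coupling $g_c$. Above it, inputs alone produce every polynomial $R$-dimensional vector field exactly in the mean-field limit, on a fixed ball and up to a constant slowing of time. Below it, some polynomial field cannot be approximated under any rescaling of space and time. With $N$ neurons, the largest degree up to which all polynomial fields can be approximated after such a rescaling is $\exp[(\rho_*(g)+o(1))\sqrt{2\log N}]$ for $g>g_c$. Here $\rho_*(g)$ is the radius of the largest ball of fixed points that an input can create in the mean-field limit. In rank one, the same law gives the maximal number of stable fixed points.

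## 1 Introduction

Low-rank recurrent networks link connectivity to the dynamics of a few collective variables (Mastrogiuseppe and Ostojic, 2018). Beiran et al. (2020) showed that the range of these dynamics depends on population structure. An autonomous network with one zero-mean Gaussian population generically has at most two stable fixed points. With enough populations, a rank-$R$ network approximates any $R$-dimensional system, provided the connectivity is designed for that system.

Their paper ends by asking what can be achieved when the connectivity is held fixed and only the input varies. Inputs are known to modulate effective couplings in trained networks (Dubreuil et al., 2022) and to switch random networks between dynamical phases (Ogawa et al., 2023). The closest theorem is due to Williams et al. (2024). They show that tuning the biases of a wide random network with a ReLU-type activation approximates finite-time trajectories. Their weights do not shrink with network size, so the norm of the connectivity diverges.

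In this work the rank and the norm both stay bounded. The flows available through inputs then form a compact set, up to additive constants. One might expect each coupling strength to support only limited complexity. We show that this is true below a critical coupling and false above it.

We first describe the set of mean-field flows that inputs can produce. We then establish three results: (i) one finite coupling makes a single random connectivity universal, up to the units of space and time, and the threshold is sharp; (ii) the capacity of a finite network grows as the exponential of $\sqrt{\log N}$, with a constant that we identify; (iii) the same constant governs how precisely inputs can tune a continuous attractor. Proofs are given in Appendices A–E.

## 2 Model class: fixed low-rank networks with free tonic input

We study $N$ rate units with unit time constant,

$$\dot x_i=-x_i+\sum_{j=1}^N J_{ij}\phi(x_j)+I_i,\qquad J_{ij}=\frac gN\,m_i\cdot n_j,\qquad \phi=\tanh. \tag{1}$$

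The loadings $m_1,n_1,m_2,n_2,\dots$ are independent standard Gaussian vectors in $\mathbb R^R$. The rank $R\ge1$ and the coupling $g>0$ are fixed. As $N\to\infty$, the norm of $J$ tends to $g$ and its eigenvalues tend to zero. Without input, the mean-field activity decays to rest. The constant input $I\in\mathbb R^N$ is unrestricted and may depend on the loadings.

**Collective variables.** We parametrize the input by an operating point $b\in\mathbb R^N$ and a vector $c\in\mathbb R^R$:

$$I_i=b_i+m_i\cdot\Big(c-\frac gN\sum_j n_j\phi(b_j)\Big).$$

The affine subspace $x_i=b_i+m_i\cdot\kappa$ is invariant, and the distance to it decays as $e^{-t}$. On this subspace,

$$\dot\kappa=V(\kappa)=c-\kappa+gF_b(\kappa),\qquad F_b(\kappa)=\frac1N\sum_i n_i\,\sigma(m_i\cdot\kappa,b_i), \tag{2}$$

where $\sigma(x,b)=\phi(x+b)-\phi(b)$. Every input, with every choice of origin in its invariant subspace, arises in this way.

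**Implementing a target.** Let $B_\rho$ be the closed ball of radius $\rho$ around the origin. The network *implements* a vector field $G$ on $B_1$ with error $\varepsilon$, at radius $\ell>0$ and speed $\lambda>0$, if some input gives

$$\Big\|\frac{V(\ell\,\cdot)}{\lambda\ell}-G\Big\|_{C^1(B_1)}<\varepsilon. \tag{3}$$

The numbers $\ell$ and $\lambda$ set the units of space and time and do not affect the phase portrait.

## 3 Dynamics in the mean-field limit

### 3.1 The repertoire of a network

A *rule* is a joint law of $(m,n,b)$ in which $(m,n)$ is standard Gaussian and $b\in[-\infty,\infty]$. We put $\sigma(x,\pm\infty)=0$ and call a saturated neuron, with $b=\pm\infty$, *silenced*. The *repertoire* $\mathcal Z$ is the set of fields

$$F(\kappa)=\mathbb E[n\,\sigma(m\cdot\kappa,b)]$$

generated by rules. The corresponding mean-field flows are $c-\kappa+gF(\kappa)$. Convergence of fields means locally uniform convergence of all derivatives.

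**Proposition 1.** *The set $\mathcal Z$ is convex, symmetric and compact. Almost surely:*

*(a) every sequence of fields $F_b$ with $N\to\infty$ has a subsequence converging to an element of $\mathcal Z$;*

*(b) every element of $\mathcal Z$ is the limit of fields $F_{b^{(N)}}$ with $b^{(N)}\in\mathbb R^N$, $N=1,2,\dots$*

Define the *cost* of a continuous field $f$ on $B_\rho$ by

$$\|f\|_\rho=\inf\{a\ge0:\ f-f(0)=aF\text{ on }B_\rho\text{ for some }F\in\mathcal Z\}.$$

This is a seminorm with values in $[0,\infty]$, and a finite infimum is attained. A field $G$ is a mean-field flow on $B_\rho$ exactly when $\|\mathrm{id}+G\|_\rho\le g$.

A linear functional on $\mathcal Z$ is maximized neuron by neuron. The Hahn–Banach theorem therefore gives

$$\|f\|_\rho=\sup\Big\{\int f\cdot d\mu\ :\ \mathbb E\max_b\ n\cdot\!\int\sigma(m\cdot\kappa,b)\,d\mu(\kappa)\le1\Big\}, \tag{4}$$

where $\mu$ ranges over $\mathbb R^R$-valued measures on $B_\rho$ of total mass zero.

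### 3.2 A critical coupling for universality

The decisive quantity is the cost of cancelling the leak $-\kappa$ on a whole ball. Set

$$\gamma(\rho)=\|\mathrm{id}\|_\rho,\qquad g_c=\lim_{\rho\downarrow0}\gamma(\rho),\qquad \rho_*(g)=\sup\{\rho>0:\gamma(\rho)\le g\},$$

with $\sup\emptyset=0$.

**Proposition 2.** *The function $\gamma$ is finite and strictly increasing. Moreover $g_c\ge\sqrt{2\pi R}$, and $\gamma(\rho)\sim\sqrt{2\pi}\,R\rho$ as $\rho\to\infty$.*

Thus $\rho_*$ is finite and continuous, and it is positive exactly when $g>g_c$. For strong coupling, $\rho_*(g)\sim g/(\sqrt{2\pi}R)$.

**Theorem 1 (universality).**

*(i) Let $g>g_c$ and $0<\rho<\rho_*(g)$. For every polynomial field $G$ and all sufficiently small $\lambda>0$, some mean-field flow equals $\lambda G$ on $B_\rho$. Almost surely, for every $C^1$ field $G$ on $B_1$ and every $\varepsilon>0$, there is $\lambda>0$ such that all sufficiently large networks implement $G$ with error $\varepsilon$, at radius $\rho$ and speed $\lambda$.*

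*(ii) Let $g<g_c$. Almost surely, there is a polynomial field that no sufficiently large network implements with error $1$, at any radius and any speed.*

In part (i), the coupling, the ball and the draw of the connectivity are the same for all targets and all accuracies. The speed does not depend on $N$. It has to depend on the target, because $\mathcal Z$ is compact.

Families of targets can also be controlled through a few input channels.

**Corollary.** *Let $g>g_c$ and $0<\rho<\rho_*(g)$. Given $C^1$ fields $G_1,\dots,G_S$ on $B_\rho$ and $\varepsilon>0$, there is $\lambda>0$ with the following property. Almost surely, for all large $N$, there are patterns $I^{(0)},\dots,I^{(S)}$ such that, for every $u\in[-1,1]^S$, the constant input $I^{(0)}+\sum_su_sI^{(s)}$ gives*

$$\Big\|V/\lambda-\sum_su_sG_s\Big\|_{C^1(B_\rho)}<\varepsilon .$$

*The operating point depends affinely on $u$.*

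**Role of the tails.** In a finite network, $F_b$ is bounded and real analytic, so it cannot cancel the leak on an open set. Exact cancellation in the limit is due to rare neurons with large $|m|$. A neuron with $|m|=M$ has probability about $e^{-M^2/2}$ and attenuates the spatial frequency $\xi$ by about $e^{-\pi|\xi|/2M}$. The best choice of $M$ transmits $\xi$ with amplitude about

$$\exp\big[-\tfrac32(\pi|\xi|/2)^{2/3}\big].$$

Since $2/3<1$, this decay is slow enough to build functions of compact support.

For bounded loadings, such as those of Hopfield networks, the limiting fields remain bounded and analytic. The proof of part (ii) then applies at every coupling.

## 4 Dynamics in networks of finite size

The largest $|m_i|$ among $N$ neurons is about

$$L_N=\sqrt{2\log N}.$$

We now show how this number limits a finite network.

**Capacity.** Let $K_N$ be the largest $K$ such that the network implements every polynomial field of degree at most $K$ with arbitrarily small error. Here the radius and the speed may depend on the network, the target and the error. For $R=1$, let $S_N$ be the largest number of stable fixed points over all inputs.

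**Theorem 2 (capacity).** *For every $R\ge1$ and $g>0$,*

$$\frac{\log(1+K_N)}{\sqrt{2\log N}}\longrightarrow\rho_*(g)\quad\text{in probability}.$$

*If $g<g_c$, then $\limsup_NK_N<\infty$ almost surely. For $R=1$, both statements also hold for $S_N$.*

Above $g_c$, the capacity exceeds every power of $\log N$ but stays below every power of $N$. Taking targets of the form $(p(y_1),\dots,p(y_R))$ shows that inputs can create at least $\lfloor K_N/2\rfloor^R$ stable fixed points.

Sampling a mean-field rule does not prove the lower bound, because its error, of order $N^{-1/2}$, would swamp such targets. Appendix D shows that inputs can cancel the sampling error exactly in all Taylor coefficients up to the required degree.

**Precision.** We next fix the target, the ball and the speed, and ask for the smallest possible error,

$$\mathcal E_N(G,\rho)=\inf_{b,c}\ \sup_{B_\rho}|V-G|.$$

The answer depends on how far beyond $B_\rho$ the mean-field network could follow the target.

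**Theorem 3 (precision).** *Let $G$ be a polynomial field and $0<\rho<\rho_1$.*

*(i) The cost $\|\mathrm{id}+G\|_\rho$ is finite. Almost surely, $\mathcal E_N(G,\rho)\to0$ if and only if $g\ge\|\mathrm{id}+G\|_\rho$.*

*(ii) If $g>\|\mathrm{id}+G\|_{\rho_1}$ and $0<a<\rho_1-\rho$, then $\mathcal E_N(G,\rho)\le\exp(-e^{aL_N})$ with probability tending to one.*

*(iii) If $g<\|\mathrm{id}+G\|_{\rho_1}$ and $a>\rho_1-\rho$, then almost surely $\mathcal E_N(G,\rho)>\exp(-e^{aL_N})$ for all large $N$.*

The target $G=0$ is a continuous attractor filling $B_\rho$, and $\mathcal E_N$ is its smallest achievable drift. For $\rho<\rho_*(g)$, Theorem 3 and Proposition 2 give

$$\frac{\log\log\big(1/\mathcal E_N(0,\rho)\big)}{\sqrt{2\log N}}\longrightarrow\rho_*(g)-\rho\quad\text{in probability}.$$

Tonic inputs can therefore make the drift smaller than any power of $1/N$, with no change to the synapses.

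**Summary.** The single mean-field quantity $\rho_*(g)$ determines the onset of universality, the growth of capacity with $N$, and the precision of continuous attractors.

## 5 Discussion

Beiran et al. (2020) obtain universality by designing populations in the connectivity. Theorem 1 shows that, at the price of slower dynamics, all of that structure can be supplied by the input. This is consistent with their limits on a single population, because the joint law of loadings and input is not Gaussian here. They also note that the variance of the $n$ loadings has no effect on their mean-field equations. That variance is $g^2$ in our notation, and it determines what inputs can do.

The proof of Williams et al. (2024) uses biases to select a subnetwork whose weights are close to those of a designed network. The scaling in Eq. (1) prevents this, since any fixed number of neurons has a vanishing effect. They also observed numerically that bias learning of an oscillator fails at low gain in full-rank networks. Theorem 1 establishes a threshold of this kind for low-rank networks.

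Several of our tools have earlier origins. Fourier representations by sigmoidal units go back to Irie and Miyake (1988) and Barron (1993). Compactly supported functions with controlled derivatives come from Denjoy–Carleman theory (Hörmander, 1983). Lemma 5 is an analogue of classical results on weighted polynomial approximation (Koosis, 1988). Using topology to turn approximate moment matching into exact matching is an idea from the theory of designs (Bondarenko et al., 2013; Kane, 2015).

The results have limits. Equation (4) characterizes $g_c$ but gives no closed form, and we have not decided universality at $g=g_c$. For $R\ge2$, Theorem 1(ii) concerns the vector field itself and does not exclude reproducing phase portraits in other coordinates. Finally, the inputs are neuron-specific and may be large, and Theorems 2 and 3 assume exact tuning without noise.

## Appendix A: The mean-field repertoire

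Constants $C$ and those in $O(\cdot)$ may depend on $R$, $g$ and the fixed parameters of a statement. Unless stated otherwise, they do not depend on $N$, $M$, $K$ or the input.

A function is *flat* if its Taylor series at $0$ vanishes. We write $\hat f(\xi)=\int f(x)e^{-i\xi\cdot x}dx$. In one variable, Cauchy–Schwarz and Plancherel give $\|f\|_{L^1}\le C\|\hat f\|_{H^1}$. We denote by $\mathcal Z_M$ the part of $\mathcal Z$ generated by rules that silence all neurons with $|m|>M$.

**Proof of Proposition 1.** Mixing rules gives convexity, and replacing $n$ by $-n$ gives symmetry.

Each $\kappa$-derivative of $n\sigma(m\cdot\kappa,b)$ is continuous in $(m,n,b)$, including at $b=\pm\infty$. It is bounded by a polynomial in $|m|$ and $|n|$, uniformly in $\kappa$ and $b$. Hence the fields converge whenever the laws of $(m,n,b)$ converge weakly and each moment of $(m,n)$ stays bounded.

Since $[-\infty,\infty]$ is compact, a sequence of laws with convergent $(m,n)$-marginals is tight. This proves compactness of $\mathcal Z$ and $\mathcal Z_M$. It also proves (a), because the empirical law of the loadings almost surely converges to the Gaussian with all its moments.

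For (b), draw each $b_i$ independently from the rule, conditionally on $(m_i,n_i)$, and apply the strong law. Replace infinite values by sufficiently large finite ones. It suffices to do this for a countable dense subset of $\mathcal Z$. ∎

Replacing $b$ by $b-m\cdot Y$, where $Y$ is independent with density $\psi$, shows that $\mathcal Z$ and $\mathcal Z_M$ are invariant under

$$F\mapsto F*\psi-(F*\psi)(0). \tag{A1}$$

**Reduction to one variable.** Write $m=r\hat m$ with $r=|m|$, and let $\nu$ be a standard Gaussian independent of $r$. A *profile* is a function

$$H(s)=\mathbb E[\nu\,\sigma(rs,b)],$$

for any joint law of $(r,\nu,b)$ with this marginal. By the same arguments, profiles form a compact convex symmetric set $\mathcal P$ that is invariant under (A1). Let $[f]$ be the least $a$ such that $f-f(0)\in a\mathcal P$. Let $[f]_\rho$ be the same quantity when equality is required only on $[-\rho,\rho]$.

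**Lemma 1.**

*(a) Let $e(\hat m)\in\mathbb R^R$ be measurable with $|e|\le1$, and let $H_{\hat m}$ be profiles generated by a measurable family of laws. Then $\mathbb E[e(\hat m)H_{\hat m}(\hat m\cdot\kappa)]\in\mathcal Z$.*

*(b) Let $F\in\mathcal Z$ and $a>0$. If $aF-\mathrm{id}$ vanishes on $B_\rho$, there is $H\in\mathcal P$ such that $aH(s)-Rs$ vanishes on $[-\rho,\rho]$. If $aF-\mathrm{id}$ is flat, there is $H\in\mathcal P$ such that $aH(s)-Rs$ is flat.*

*In particular, $\gamma(\rho)=R\,[s]_\rho$.*

*Proof.* (a) Take $\nu=n\cdot e/|e|$. Use the law of $H_{\hat m}$ with probability $|e|$, and silence the neuron otherwise. The part of $n$ orthogonal to $e$ averages to zero.

(b) Average $QF(Q^T\kappa)$ over $Q\in O(R)$, and put $\nu=n\cdot\hat m$. The part of $n$ orthogonal to $m$ cancels, as one sees by composing $Q$ with the map that fixes $m$ and negates $m^\perp$. The average is therefore $\mathbb E[\hat mH(\hat m\cdot\kappa)]$ with $H\in\mathcal P$.

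Only the odd part of $H$ contributes. It belongs to $\mathcal P$, because $b\mapsto-b$ turns $H(s)$ into $-H(-s)$. We may thus assume that $H$ is odd.

Put $D(s)=aH(s)-Rs$. Since $R\,\mathbb E[\hat m(\hat m\cdot\kappa)]=\kappa$, the function $t\mapsto\mathbb E[\hat m_1D(t\hat m_1)]$ vanishes on $[0,\rho]$ in the first case and is flat in the second. Its $k$-th derivative at $0$ is $\mathbb E[\hat m_1^{k+1}]D^{(k)}(0)$, and the expectation is positive for odd $k$. This settles the flat case.

The first case is immediate for $R=1$. For $R\ge2$, the function is a positive multiple of

$$t^{1-R}\int_0^t sD(s)(t^2-s^2)^{(R-3)/2}\,ds.$$

The integral is a Riemann–Liouville integral in the variable $s^2$, and that operator is injective. ∎

## Appendix B: Building fields from neurons with large loadings

**Lemma 2.** *Let $M\ge1$. Suppose that $f$ is real on $\mathbb R$, holomorphic for $|\mathrm{Im}\,z|<\pi/(2M)$, and satisfies $\int|f(t+iy)|\,dt\le A$ throughout this strip. Then*

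$$[f]\le CA\,e^{M^2/2+2M},$$

*using only neurons with $M<r\le M+1$.*

*Proof.* For $r>M$, put $a_r(t)=\frac r\pi\,\mathrm{Im}f\big(t+\frac{i\pi}{2r}\big)$. Its Fourier transform is $\frac{ir}\pi\sinh(\frac{\pi\xi}{2r})\hat f(\xi)$. The transform of $r\phi'(rs)$ is $\pi\xi/\big(r\sinh\frac{\pi\xi}{2r}\big)$. Their product is $i\xi\hat f$, so the convolution of these two functions is $f'$. Integrating gives

$$f(s)-f(0)=\int a_r(t)\,\sigma(rs,-rt)\,dt.$$

Let $A'=(M+1)A/\pi$. For $M<r\le M+1$, draw $t$ from the sub-probability density $(a_r)_+/A'$ if $\nu>0$, and from $(a_r)_-/A'$ if $\nu<0$. Set $b=-rt$. Silence the neuron in all remaining cases. The resulting profile is

$$\frac{\mathbb P(M<r\le M+1)}{\sqrt{2\pi}\,A'}\,\big(f-f(0)\big),$$

and the probability is at least $e^{-(M+1)^2/2}/C$. ∎

For a real smooth function on $\mathbb R$, define

$$|f|_\theta=\sup_{k\ge0}\frac{\|f^{(k)}\|_{L^1}}{(2\theta/\pi)^k\,k!^{3/2}}.$$

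**Lemma 3.** *If $0<\theta<1$, then $[f]\le C_\theta|f|_\theta$.*

*Proof.* Take an even smooth $\beta$, supported in $[-1,1]$, whose integer translates sum to one. Write $f=\sum_{j\ge0}f_j$, where $\hat f_0=\beta\hat f$ and

$$\hat f_j=\big(\beta(\cdot-j)+\beta(\cdot+j)\big)\hat f\qquad(j\ge1).$$

The $f_j$ are real and entire, and the series converges uniformly. Lemma 2 with $M=1$ bounds $[f_0]+[f_1]$ by $C\|f\|_{L^1}$.

For $j\ge2$, set $M_j=(\pi j/2)^{1/3}$ and $k=\lfloor M_j^2\rfloor\le2j$. The function $f_j(\cdot+iy)$ is obtained from $f^{(k)}$ by the Fourier multiplier

$$(i\xi)^{-k}e^{-\xi y}\big(\beta(\xi-j)+\beta(\xi+j)\big).$$

For $|y|<\pi/(2M_j)$, this multiplier has $H^1$ norm at most $Cj^{-k}e^{M_j^2}$. We also have $k!^{3/2}\le Ck(k/e)^{3k/2}$ and $(2/(\pi j))^k\le k^{-3k/2}$. Hence

$$\|f_j(\cdot+iy)\|_{L^1}\le C|f|_\theta\,M_j^2\,\theta^{M_j^2}e^{-M_j^2/2}.$$

Lemma 2 gives $[f_j]\le C|f|_\theta M_j^2e^{2M_j}\theta^{M_j^2}$. These bounds are summable, and $\mathcal P$ is closed and convex. ∎

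We call a compactly supported function $\chi$ *Gevrey* if $|\chi^{(j)}|\le C^{j+1}j!^{5/4}$ for all $j$. There are Gevrey cutoffs equal to one on any given interval, and even Gevrey probability densities with arbitrarily small support (Hörmander, 1983, §§1.3–1.4).

**Polynomial fields have finite cost.** Applying Lemma 3 to $\chi(s)s^k$ shows that $[s^k]_\rho<\infty$. The powers $(\hat m\cdot\kappa)^k$ span the homogeneous polynomials of degree $k$. Every homogeneous polynomial field of that degree therefore equals $\mathbb E[e(\hat m)(\hat m\cdot\kappa)^k]$ for some bounded $e$. Lemma 1(a) now gives

$$\|P\|_\rho<\infty\quad\text{for every polynomial field }P\text{ and every }\rho. \tag{B1}$$

**Lemma 4.** *Fix $0<\theta<\theta'<1$ and put $h=\pi/(2\theta M)$. Let $f$ be a field that is real on $\mathbb R^R$, holomorphic near the tube $\{x+iy:|y|\le h\}$, and bounded on this tube by $Ae^{-|x|}$. Then, for large $M$,*

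$$f-f(0)\in A\,e^{\theta'^2M^2/2+O(M)}\,\mathcal Z_M.$$

*Proof.* Shifting contours gives $|\hat f(\xi)|+|\nabla\hat f(\xi)|\le CAe^{-h|\xi|}$. Fourier inversion in polar coordinates reads

$$f(\kappa)=\mathbb E f_{\hat m}(\hat m\cdot\kappa),\qquad f_{\hat m}(s)=C_R\int_{\mathbb R}|t|^{R-1}\hat f(t\hat m)e^{its}dt.$$

Each $f_{\hat m}$ is real on $\mathbb R$. For $|y|\le\pi/(2\theta'M)$ we have $h-|y|\ge1/(CM)$, so the $H^1$ bound gives $\|f_{\hat m}(\cdot+iy)\|_{L^1}\le AM^C$.

Apply Lemma 2, with $\theta'M$ in place of $M$, to each component of $f_{\hat m}$. The resulting laws are measurable in $\hat m$ and use only $r\le\theta'M+1\le M$. Conclude by Lemma 1(a), taking $e$ to be each coordinate vector in turn. ∎

## Appendix C: The cost of cancelling the leak

**Proof of Proposition 2.** Finiteness is (B1). For $F\in\mathcal Z$,

$$\operatorname{tr}DF(0)=\mathbb E[(n\cdot m)\phi'(b)]\le\mathbb E(n\cdot m)_+\le\sqrt{R/(2\pi)},$$

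which gives $g_c\ge\sqrt{2\pi R}$.

*Strict increase.* Suppose that $[s]_{\rho'}=[s]_\rho$ with $\rho=\rho'+2\delta$ and $\delta>0$. Let $\psi$ be an even Gevrey density supported in $[-\delta,\delta]$. For $f$ continuous on $\Omega=[-\rho'-\delta,\rho'+\delta]$, extended by zero, put $p(f)=[f*\psi]_{\rho'}$.

Lemma 3 gives $p(f)\le C\|f\|_\infty$. Also $p(1)=0$, $p(s)=[s]_{\rho'}$, and $p\le1$ on $\mathcal P$. By Hahn–Banach there is a signed measure $\mu$ on $\Omega$ with $|\mu(f)|\le p(f)$ and $\mu(s)=[s]_{\rho'}$.

Choose a law whose profile equals $s/[s]_\rho$ on $[-\rho,\rho]$. Replace $b$ by $b'=b+rY$, with $Y$ independent and uniform on $[-\delta,\delta]$. The new profile $H$ still equals $s/[s]_\rho$ on $\Omega$. Thus $\mu(H)=1$, and $H$ maximizes $\mu$ over $\mathcal P$. Almost surely, $b'$ must then maximize

$$U(\beta)=\nu\int\sigma(rs,\beta)\,d\mu(s).$$

The function $U$ is real analytic and vanishes at $\pm\infty$. When $b$ is finite, its maximizers form a set of positive measure, so $U\equiv0$. When $b$ is infinite, $U(b')=0$. Hence $\mu(H)=\mathbb E\,U(b')=0$, a contradiction.

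*Large radius.* Every profile satisfies $H(\rho)-H(-\rho)\le2\,\mathbb E\nu_+$, so $[s]_\rho\ge\sqrt{2\pi}\rho$.

Conversely, put $\ell=\rho+\sqrt\rho$ and $p_\varepsilon=\mathbb P(\varepsilon\le r\le1/\varepsilon)$. When $\nu>0$ and $\varepsilon\le r\le1/\varepsilon$, take $b=-rt$ with $t$ uniform on $[-\ell,\ell]$. Silence all other neurons. Since

$$\frac12\int_{-\ell}^{\ell}\phi(r(s-t))\,dt=s+\frac1{2r}\log\frac{1+e^{-2r(\ell+s)}}{1+e^{-2r(\ell-s)}},$$

the profile is $p_\varepsilon(s+D(s))/(\sqrt{2\pi}\ell)$. For large $\rho$, the function $D$ is holomorphic and $O_\varepsilon(e^{-2\varepsilon\sqrt\rho})$ within distance $2$ of $[-\rho,\rho]$.

Multiply $D$ by a Gevrey cutoff that equals one on $[-\rho,\rho]$ and has transitions of fixed shape and unit length. Cauchy's estimates and Lemma 3 give $[D]_\rho\to0$. Hence $[s]_\rho\le\sqrt{2\pi}\ell/p_\varepsilon+o(1)$. Let $\rho\to\infty$ and then $\varepsilon\to0$. ∎

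The next lemma makes the threshold sharp. If the leak can be cancelled to all orders at a point, then any larger coupling cancels it on a small ball.

**Lemma 5.** *If $F\in\mathcal Z$ and $gF-\mathrm{id}$ is flat, then $g\ge g_c$.*

*Proof.* By Lemma 1(b), there is $H\in\mathcal P$ such that $H(s)-Rs/g$ is flat. The poles of $\phi$ are at distance $\pi/2$ from $\mathbb R$, and $\mathbb Er^k\le C(1+k)^R\sqrt{k!}$. Therefore, for every $\vartheta>1$,

$$|H^{(k)}|\le C_\vartheta(2\vartheta/\pi)^kk!^{3/2}. \tag{C1}$$

Fix $0<\theta<\theta_1<\theta_2<1$, and put $H_\theta(s)=H(\theta s)/\theta$. The density of $\theta r$ is at most $\theta^{-R}$ times that of $r$. We can thus complete $\theta^R$ times the law of $(\theta r,\nu,b)$ to an admissible law by adding silenced neurons. This gives $[H_\theta]\le\theta^{-R-1}$.

The function $D=H_\theta-Rs/g$ is flat. Take a Gevrey cutoff $\chi$ equal to one on $[-1,1]$. The functions $f_\pm=\chi D\,\mathbf 1_{\pm s>0}$ are then smooth. With $a=2\theta_1/\pi$, Eq. (C1) and Leibniz's rule give

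$$\|f_\pm^{(k)}\|_{L^1}\le C\sum_{j=0}^k\binom kj C^jj!^{5/4}a^{k-j}(k-j)!^{3/2}\le Ca^kk!^{3/2}\sum_{j\ge0}\frac{(C/a)^j}{j!^{1/4}}.$$

So $|f_\pm|_{\theta_1}<\infty$, and consequently $|f_\pm'|_{\theta_2}<\infty$. Lemma 3 gives

$$[f_\pm(\cdot\mp\delta)-f_\pm]\le C\delta\,|f'_\pm|_{\theta_2}.$$

For $\delta<1$, the function

$$H_\theta+\big(f_+(\cdot-\delta)-f_+\big)+\big(f_-(\cdot+\delta)-f_-\big)$$

equals $H_\theta-D=Rs/g$ on $[-\delta,\delta]$. Hence $\gamma(\delta)/g\le\theta^{-R-1}+O(\delta)$. Let $\delta\to0$ and then $\theta\to1$. ∎

## Appendix D: Exact matching of Taylor coefficients

Throughout this appendix, $P$ is a fixed polynomial field with $P(0)=0$ and $\|P\|_\rho<g$. We first remove the neurons that are too rare to occur in a finite network.

**Lemma 6.** *Let $0<a<\rho$. There is $g'<g$ such that, for all large $M$, some field in $g'\mathcal Z_M$ has the same Taylor coefficients at $0$ as $P$ up to degree $K=\lfloor e^{aM}\rfloor$.*

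*Proof.* Choose $\theta<1$ and $\delta>0$ with $a/\theta+2\delta\le\rho$. All complex estimates below are on the tube $z=x+iy$, $|y|\le\pi/(2\theta M)$.

*Step 1: truncation and smoothing.* Let $\psi$ be the centered Gaussian density with covariance $M^{-3}\mathrm{Id}$. The polynomial $P_M=\exp(-\Delta/(2M^3))P$ satisfies $P_M*\psi=P$. It tends to $P$ in a fixed finite-dimensional space. By (B1), there is $g''<g$ such that, for large $M$, some $F\in g''\mathcal Z$ equals $P_M-P_M(0)$ on $B_\rho$.

Silencing the neurons with $|m|>M$ gives $F^\circ\in g''\mathcal Z_M$ with $\sup|F-F^\circ|\le e^{-M^2/2+O(M)}$. Put

$$W=(F^\circ+P_M(0))*\psi,\qquad D=P-W=(P_M-P_M(0)-F^\circ)*\psi.$$

By (A1), $W-W(0)\in g''\mathcal Z_M$. The field $D$ is entire, and

$$|\psi(x+iy)|=e^{M^3|y|^2/2}\psi(x)\le e^{O(M)}\psi(x).$$

The integral of any fixed polynomial weight against $\psi$ outside $B_\delta$ is $O(e^{-\delta^2M^3/4})$. Hence

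$$|D(z)|\le\begin{cases}e^{-M^2/2+O(M)}&\text{if }|x|\le\rho-\delta,\\ e^{O(M)}(1+|x|)^{C}&\text{for all }x.\end{cases} \tag{D1}$$

*Step 2: an analytic cutoff.* Put $\zeta=\sqrt{z\cdot z}$ and

$$T=\tanh(\theta M\zeta/2),\qquad \omega=(1-T^{2K})^q,\qquad q=\lceil M/(\theta\delta)\rceil .$$

We have $|\mathrm{Im}\,\zeta|\le|y|$ and $|\mathrm{Re}\,\zeta|\ge|x|-|y|$. Since $\omega$ is even in $\zeta$, it is holomorphic near the tube. Also $1-\omega=O(|z|^{2K})$ at the origin, for fixed $M$.

For $|\mathrm{Im}\,w|\le\pi/4$, one has $|\tanh w|\le1$ and $|\cosh w|^2\ge e^{2|\mathrm{Re}\,w|}/4$. Thus $|\omega|\le2^q$, and

$$|1-T^{2K}|\le K|1-T^2|\le20Ke^{-\theta M|x|}.$$

For $|x|\ge\rho-\delta$, this gives

$$|\omega|\le20^q\exp\big[-M^2(|x|-a/\theta)/\delta\big],\qquad\text{with }|x|-a/\theta\ge\delta.$$

Together with (D1), we obtain $|\omega D|\le e^{-M^2/2+O(M)}e^{-|x|}$ on the whole tube.

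*Step 3: correction.* By Lemma 4, $\omega D-D(0)\in o(1)\,\mathcal Z_M$. The field

$$W+\omega D=P-(1-\omega)D$$

therefore lies in $(g''+o(1))\mathcal Z_M$. It agrees with $P$ up to degree $2K-1\ge K$. ∎

**Proposition 3.** *Let $0<a<\rho$ and $K=\lfloor e^{aL_N}\rfloor$. Let $\mathcal J$ be the space of polynomial fields of degree at most $K$ that vanish at $0$, and let $j$ denote the Taylor polynomial of degree $K$ at $0$. With probability tending to one, the set $\{j(gF_b):b\in\mathbb R^N\}$ contains a neighbourhood of $P$ in $\mathcal J$.*

*Proof.* Choose $a<a'<\rho$ and set $M=(a/a')L_N$. Then $K=\lfloor e^{a'M}\rfloor$, and $e^{M^2/2}=N^{1-\beta}$ with $\beta=1-(a/a')^2>0$. Both $K$ and $d=\dim\mathcal J$ are $N^{o(1)}$.

The set $\mathcal C=j(\mathcal Z_M)$ is compact, convex and symmetric. By Lemma 6, $y_0=P/g$ lies in $(1-\eta)\mathcal C$ for some $\eta>0$ independent of $N$.

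*Step 1: the contribution of one neuron.* Put $X(m,n,b)=j\big(n\sigma(m\cdot\kappa,b)\big)$. For a linear functional $\Lambda$ on $\mathcal J$ and a fixed $b$, we have $\Lambda X=n\cdot v(m)$, where $v$ is a polynomial map of degree at most $K$.

Let $1\le r\le M$. Consider the rule that uses this $b$ when $|m|\le r$ and $n\cdot v(m)>0$, and silences all other neurons. It shows that

$$\sup_{\mathcal C}\Lambda\ \ge\ \frac{e^{-r^2/2}}C\int_{B_r}|v|\ \ge\ \frac{e^{-r^2/2}}{CK^{2R}}\sup_{B_r}|v|. \tag{D2}$$

For the last step, Kellogg's (1928) inequality states that $|\nabla p|\le(K^2/r)\sup_{B_r}|p|$ on $B_r$ for real polynomials of degree at most $K$. Consequently $|v|$ is at least half its maximum on a ball of radius $r/(4K^2)$ inside $B_r$.

If $\sup_{\mathcal C}\Lambda=0$, then $v\equiv0$ for every $b$. The degree-$k$ part of $n\cdot v(m)$ is $\phi^{(k)}(b)\Lambda[n(m\cdot\kappa)^k]/k!$, so this forces $\Lambda=0$. Hence $\mathcal C$ is the unit ball of a norm on $\mathcal J$. Taking $r=\max(1,|m|)$ in (D2) gives

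$$\|X(m,n,b)\|_{\mathcal C}\le CK^{2R}|n|\,e^{|m|^2/2}\qquad\text{for }|m|\le M\text{ and all }b.$$

Let $Y_i$ be this bound for neuron $i$, with $Y_i=0$ if $|m_i|>M$. Then

$$\mathbb EY_i^2\le CK^{4R}M^Re^{M^2/2}=N^{1-\beta+o(1)}.$$

*Step 2: sampling finitely many rules.* By Auerbach's lemma, $\mathcal J$ has a basis $e_1,\dots,e_d$ of unit vectors whose coordinate functionals have norm one. The $2d$ points $y_\alpha=y_0\pm\eta e_k$ lie in $\mathcal C$. Choose a rule for each of them, with $b=+\infty$ when $|m|>M$.

Draw $b_i^\alpha$ from rule $\alpha$ conditionally on $(m_i,n_i)$, independently over $i$. For each $\alpha$, the vectors $X(m_i,n_i,b_i^\alpha)$ are independent with mean $y_\alpha$, and their coordinates are bounded by $Y_i$.

Put $t=N^{1-\beta/4}$. By the inequalities of Chebyshev and Kolmogorov, the following hold outside an event of probability at most $(2d^2+1)N\,\mathbb EY_1^2/t^2=o(1)$:

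- $Y_i\le t$ for every $i\le N$;
- for every $\alpha$ and $l\le N$, each coordinate of $\sum_{i\le l}\big(X(m_i,n_i,b_i^\alpha)-y_\alpha\big)$ is at most $t$ in absolute value.

*Step 3: continuous interpolation.* Given probability weights $w=(w_\alpha)$, divide $[0,N]$ into consecutive intervals $A_\alpha$ of lengths $Nw_\alpha$. Define

$$\tanh b_i(w)=\sum_\alpha\big|[i-1,i]\cap A_\alpha\big|\,\tanh b_i^\alpha .$$

This is continuous in $w$, and neurons with $|m_i|>M$ stay silenced.

The indices with $[i-1,i]\subset A_\alpha$ form a block whose size is within $2$ of $Nw_\alpha$. At most $2d$ indices belong to no block. By Step 2, the $\ell^1$ norm in the chosen basis satisfies

$$\Big\|j(F_{b(w)})-\sum_\alpha w_\alpha y_\alpha\Big\|_1\le\frac{10d^2t}N\le\frac\eta4$$

for large $N$, uniformly in $w$. Now multiply every $\tanh b_i(w)$ by a common factor slightly less than one. All the $b_i(w)$ become finite, and by uniform continuity the error stays below $\eta/2$.

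*Step 4: a fixed point.* For $z=\sum_kz_ke_k$ with $\|z\|_1\le\eta$, give the point $y_0\pm\eta e_k$ the weight

$$\frac{(z_k)_\pm}\eta+\frac{1-\|z\|_1/\eta}{2d}.$$

These weights $w(z)$ are continuous in $z$ and have barycenter $y_0+z$. Thus

$$j(F_{b(w(z))})=y_0+z+\mathrm{err}(z),$$

where $\mathrm{err}$ is continuous and $\|\mathrm{err}\|_1\le\eta/2$. For any $\|z_*\|_1\le\eta/2$, the map $z\mapsto z_*-\mathrm{err}(z)$ sends the ball $\|z\|_1\le\eta$ into itself. By Brouwer's theorem it has a fixed point, and there $j(F_b)=y_0+z_*$. ∎

## Appendix E: Proofs of the theorems

**Lemma 7.** *Let $0<h\le1$ and $z_0\in\mathbb R$. Let $f$ be holomorphic for $|\mathrm{Im}\,z|<h$, with $|f(z)|\le A(1+|z|)^p$ for an integer $p\ge0$. Suppose that on $[z_0-h,z_0+h]$ either $|f|\le Ae^{-k}$, or $f$ has at least $k$ zeros counted with multiplicity. Then, for real $t$,*

$$|f(t)|\le C_pA(1+|t|)^p\exp\Big(-\frac kC\,e^{-\pi|t-z_0|/(2h)}\Big).$$

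*Proof.* Divide $f$ by $4^pA(z+2i)^p$ to obtain a function bounded by one. The map $\zeta=\tanh(\pi(z-z_0)/(4h))$ sends the strip onto the unit disc. It sends the segment onto $[-a,a]$, where $a=\tanh(\pi/4)$.

If there are $k$ zeros, factoring out their Blaschke product bounds the function by $\tanh(\pi/2)^k$ on $[-a,a]$. In both cases it is therefore at most $e^{-k/C}$ there.

The harmonic measure of this fixed slit, seen from $\zeta$, is at least $(1-|\zeta|)/C$. The two-constants theorem gives the bound $\exp(-k(1-|\zeta|)/C)$. At $z=t$ we have $1-|\zeta|\ge e^{-\pi|t-z_0|/(2h)}$. ∎

We apply this lemma with

$$h_N=\frac{\theta\pi}{2L_N},\qquad 0<\theta<1.$$

Almost surely, $\max_{i\le N}|m_i|\le(1+o(1))L_N$ and $N^{-1}\sum_i|n_i|\le C$ for large $N$. For every $b$ and every unit vector $e$, the map $z\mapsto F_b(ze)$ is then holomorphic and bounded by $C_\theta$ on $|\mathrm{Im}\,z|<h_N$. The decay factor in Lemma 7 becomes

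$$\exp\Big(-\frac kC\,e^{-L_N|t-z_0|/\theta}\Big). \tag{E1}$$

**Test fields.** For even $k\ge4$, let $G_k(y)=T_k(|y|)\,(1,\dots,1)$, where $T_k$ is the Chebyshev polynomial. This is a polynomial field of degree $k$. The values $T_k(\sin(\pi l/k))$, $0\le l\le k/2$, alternate between $1$ and $-1$.

Suppose that $G_k$ is implemented with error $1$ at radius $\ell$. On every ray from the origin, each component of $V$ then has a zero between any two consecutive radii $\ell\sin(\pi l/k)$.

In particular, $V_1$ has two zeros on the first axis at distance at least $\ell$ from each other. Equation (2) gives $\ell\le2g\sup|F_b|\le C$, and then $|c|\le C$. It follows that, for $0<h\le1$,

$$\text{each component of }V\text{ has at least }\lfloor kh/C\rfloor\text{ zeros on every ray within distance }h\text{ of }0. \tag{E2}$$

**Proof of Theorem 1.** (i) We have $\gamma(\rho)<g$ by Proposition 2. By (B1),

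$$\|\mathrm{id}+\lambda G\|_\rho\le\gamma(\rho)+\lambda\|G\|_\rho\le g$$

for small $\lambda$. Taking $c=\lambda G(0)$ proves the first statement. For the second, approximate $G$ in $C^1(B_1)$ by a polynomial $\tilde G$. Apply the first statement to $\rho\,\tilde G(\kappa/\rho)$, and use Proposition 1(b).

(ii) If the conclusion fails, then $G_k$ is implemented with error $1$ along a sequence with $k,N\to\infty$. By Proposition 1(a), a subsequence of the flows converges to $c-\mathrm{id}+gF$ with $F\in\mathcal Z$.

Apply (E2) with $h=k^{-1/2}$. By Rolle's theorem, the limit vanishes to infinite order at $0$ along every ray. Thus $c=0$ and $gF-\mathrm{id}$ is flat. Lemma 5 gives $g\ge g_c$, a contradiction. ∎

**Proof of the Corollary.** An input $I_i=b_i+m_i\cdot c'$ gives the flow

$$c'-\kappa+\frac gN\sum_in_i\phi(m_i\cdot\kappa+b_i).$$

Choose $\eta>0$ with $\gamma(\rho)<(1-\eta)g$. By Proposition 1(b), we can choose $c'$ and the first $\lfloor(1-\eta)N\rfloor$ entries of $b$ to cancel the leak up to $o(1)$ in $C^1(B_\rho)$.

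For the remaining neurons, set

$$b_i=\xi_i+\lambda\sum_su_s\beta_s(m_i,n_i,\xi_i),$$

where the $\xi_i$ are independent standard Gaussians and the $\beta_s$ are bounded. The input is affine in $u$. Since $\mathbb E[n\phi(m\cdot\kappa+\xi)]=0$, the strong law gives, in $C^1(B_\rho)$ and uniformly in $u$,

$$V=\eta g\lambda\sum_su_s\,\mathbb E[n\beta_s\,\phi'(m\cdot\kappa+\xi)]+O(\lambda^2)+o(1).$$

Take $\beta_s$ to be $\operatorname{sgn}(n_l)$ times a narrow bump in $(m,\xi)$. The expectation then approximates any multiple of $\phi'(m_0\cdot\kappa+\xi_0)$ in coordinate $l$. Such ridge functions, for any bounded nonconstant $C^1$ activation, span a dense subspace of $C^1(B_\rho)$ (Hornik, 1991). We can therefore choose the $\beta_s$ so that $\eta g\,\mathbb E[n\beta_s\phi'(m\cdot\kappa+\xi)]$ is within $\varepsilon/(2S)$ of $G_s$. Finally take $\lambda$ small and $N$ large. ∎

**Proof of Theorem 2.** *Lower bound.* There is nothing to prove if $\rho_*(g)=0$. Otherwise let $0<a<\rho<\rho_*(g)$, and fix a network for which Proposition 3 holds with $P=\mathrm{id}$.

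Let $G$ have degree at most $K=\lfloor e^{aL_N}\rfloor$. For a sufficiently small $\alpha>0$ and every $\ell\in(0,1]$, there is $b$ with

$$j(gF_b)=\mathrm{id}+\alpha\ell^K\big(G(\cdot/\ell)-G(0)\big).$$

Set $c=\alpha\ell^KG(0)$ and $\lambda=\alpha\ell^{K-1}$. In this fixed network, the derivatives of $F_b$ of order $K+1$ are bounded uniformly in $b$. The left side of (3) is therefore at most a constant times $\ell$, and tends to zero with $\ell$. Hence $K_N\ge K$.

For $R=1$, a target with $K$ simple zeros in $(-1,1)$ gives $S_N\ge\lfloor K/2\rfloor$.

*Upper bound.* Suppose that $K_N\ge e^{aL_N}$ for infinitely many $N$, with $a>0$. Implement $G_k$ with $k$ even and $k\sim e^{aL_N}$. By (E2), each component of $V$ has at least $e^{aL_N}/(CL_N)$ zeros on every ray within distance $h_N$ of the origin.

By (E1), $V(\kappa)\to0$ whenever $|\kappa|<\theta a$. Proposition 1(a) then provides $F\in\mathcal Z$ with $gF=\mathrm{id}$ on $B_{\theta a}$. Hence $\theta a\le\rho_*(g)$ for every $\theta<1$, as required. Boundedness of $K_N$ for $g<g_c$ follows from Theorem 1(ii).

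Now let $R=1$, and suppose that $V$ has $k$ zeros. By Eq. (2), they lie in an interval of length at most $C$. For $h\le1$, some interval of length $h$ contains at least $kh/C$ of them. Move the origin to one of these zeros, so that $c=0$. This replaces (E2). The argument just given, with $h=h_N$, proves the upper bound for $S_N$. The proof of Theorem 1(ii), with $h=k^{-1/2}$, proves its boundedness for $g<g_c$. ∎

**Proof of Theorem 3.** Since $c=V(0)$, the vector $c$ is bounded whenever the error is bounded. Part (i) follows from (B1) and Proposition 1.

(ii) Choose $a'<\rho_1$ and $\theta<1$ with $a'-\rho/\theta>a$. Apply Proposition 3 to $P=\mathrm{id}+G-G(0)$, with radius $\rho_1$ and exponent $a'$, and put $c=G(0)$. Then $V-G$ vanishes at $0$ to order at least $e^{a'L_N}$. By (E1),

$$\sup_{B_\rho}|V-G|\le C\exp\big(-e^{(a'-\rho/\theta)L_N}/C\big),$$

which is below $\exp(-e^{aL_N})$ for large $N$.

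(iii) Suppose that the conclusion fails for infinitely many $N$, and choose inputs with error at most $2\exp(-e^{aL_N})$. Take $\theta<1$ with $\rho+\theta a>\rho_1$. Apply Lemma 7 to each component of $V-G$ along each ray, with $z_0=\rho-h_N$ and $k=e^{aL_N}$. By (E1), $V\to G$ on $B_{\rho_1}\setminus B_\rho$, and this already holds on $B_\rho$. Proposition 1(a) gives $\|\mathrm{id}+G\|_{\rho_1}\le g$, a contradiction. ∎
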